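# Irreparable inconsistency in ordinal pairwise comparisons with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inconsistency of ordinal pairwise comparisons is usually measured by the number of inconsistent triads. A natural way to repair an expert's judgments is to revise them one at a time, for as long as this number falls. Without ties, this always ends in a consistent ranking. We show that with ties it can stop very early. As the number $n$ of alternatives grows, the largest share of inconsistent triads at which it can stop tends to
$$\frac{18+8\sqrt2}{49}=0.598\ldots$$
The limit is the same when up to $r$ judgments may be revised at once if and only if $r=o(n)$. Every stopping point close to the extreme is quasirandom: it resembles the answers of an expert who declares a tie with probability $(1+2\sqrt2)/7$ and otherwise tosses a coin.

## 1. Introduction

Since the work of Kendall and Babington Smith [8], the quality of ordinal pairwise comparisons (PC) has been assessed by counting the triples of alternatives that cannot be ranked. Ties were brought into this count by Jensen and Hicks [7] and by Iida [6]. Kułakowski [9] found the largest possible number of inconsistent triads when ties are allowed, and used it to normalize a generalized consistency index. Asymptotically, the largest share of inconsistent triads is $1/4$ without ties and $13/16$ with ties.

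Once inconsistency has been detected, one would like to reduce it. For cardinal comparisons, Holsztyński and Koczkodaj [5] proved the convergence of a class of procedures based on local corrections. For intransitive judgments, a heuristic was proposed by Siraj, Mikhailov and Keane [12]. The triad count itself suggests the simplest procedure: find a judgment whose revision improves the index, revise it, and repeat. Without ties, such a judgment exists until the preferences are consistent.

With ties this is false. Take six alternatives forming three tied pairs. Let the first pair beat the second, the second beat the third, and the third beat the first. Eight of the twenty triads are inconsistent, and no single revision lowers this number. We call such a set of comparisons *jammed*. This raises the question: **how inconsistent can a jammed set of comparisons be?**

To our knowledge, this question has not been studied. The closest results concern Heider's balance in signed graphs, and we borrow the word "jammed" from Antal, Krapivsky and Redner [1]. Marvel, Strogatz and Kleinberg [10] showed, by summing over the edges, that at most half of the triangles of a jammed signed complete graph are unbalanced. They attained this bound using Paley graphs. Chatterjee et al. [3] used clusters of interchangeable vertices to obtain $2^{\Omega(n\log n)}$ jammed signed graphs, as well as jammed graphs that resist large perturbations.

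We also use summation over pairs, a Paley structure and interchangeable vertices. For comparisons with ties, however, the direct analogue of the argument in [10] gives only the bound $2/3$. The three outcomes of a comparison play different roles, and the true answer depends on an irrational proportion of ties. Throughout the article,
$$p=\frac{1+2\sqrt2}{7}=0.5469\ldots,\qquad \gamma=2p^2=\frac{18+8\sqrt2}{49}=0.5982\ldots$$

We prove that a jammed set on $n$ alternatives has at most $\gamma n^3/6$ inconsistent triads (Theorem 3), and that the constant $\gamma$ is best possible (Theorem 6). Jammed sets close to the bound are quasirandom with tie density $p$ (Theorem 4). Allowing $r$ simultaneous revisions, for $n^{5/6}\le r<n$, lowers the worst share by an amount of exact order $r/n$ (Theorem 6).

Section 2 describes the effect of a revision in terms of a vote. Section 3 treats comparisons with no ties or few ties. Section 4 contains the upper bounds and the structure theorem, and Section 5 the matching construction. Consequences for the indices are given in Section 6, followed by a discussion and a summary. One computation is placed in Appendix A.

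## 2. Model of repair

Let $V$ be a set of $n\ge3$ alternatives. We use the terminology of [9].

**Definition 1.** An *ordinal PC matrix* is a skew-symmetric matrix $M=[m_{xy}]_{x,y\in V}$ with entries in $\{-1,0,1\}$. We write $x\succ y$ if $m_{xy}=1$, and $x\sim y$ if $m_{xy}=0$. We identify $M$ with its *generalized tournament graph* (gt-graph) $G$. If no two distinct vertices are tied, $G$ is a *tournament graph* (t-graph).

A *triad* is a set of three vertices. It is *consistent* if its comparisons form a ranking, possibly with ties. There are three kinds of inconsistent triad:

- $IT_1$: $x\succ y$, $y\sim z$, $z\sim x$;
- $IT_2$: $x\succ y$, $y\succ z$, $z\sim x$;
- $IT_3$: $x\succ y$, $y\succ z$, $z\succ x$.

We write $CT_k$ for a consistent triad with $k$ strict preferences, and $|G|_i$ for the number of inconsistent triads of $G$.

**Definition 2.** A *revision* changes the result of the comparison of one pair of distinct vertices. A gt-graph $G$ is *$r$-stable* if $|G'|_i\ge|G|_i$ for every $G'\neq G$ obtained from it by at most $r$ revisions. It is *strictly $r$-stable* if the inequality is always strict. It is *stable* if it is $1$-stable, and *jammed* if it is stable and $|G|_i>0$. We put
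$$\mathcal S(n,r)=\max\{|G|_i:\ G\text{ is an }r\text{-stable gt-graph with }n\text{ vertices}\}.$$

Two alternatives can be compared indirectly, through their results against a third one.

**Definition 3.** Let $x,y,z\in V$, not necessarily distinct. On the ordered pair $(x,y)$, the vertex $z$ *abstains* if $m_{xz}=m_{yz}\ne0$. Otherwise it *votes* for $\operatorname{sgn}(m_{xz}-m_{yz})\in\{-1,0,1\}$. Let $w_s(x,y)$ be the number of vertices voting for $s$. The *gaps* of the pair are
$$g_s(x,y)=w_{m_{xy}}(x,y)-w_s(x,y),\qquad s\in\{-1,0,1\}.$$

The vertices $x$ and $y$ themselves always vote for $m_{xy}$. We also have $g_{-s}(y,x)=g_s(x,y)$. Put
$$\tau_x=|\{z\in V:m_{xz}=0\}|,\qquad \sigma_x=\sum_{z\in V}m_{xz},$$
where $\tau_x$ counts $x$ as well. On a pair $(x,x)$ all votes are for $0$, so $g_{\pm1}(x,x)=\tau_x$.

**Lemma 1.** *A triad $\{x,y,z\}$ is inconsistent if and only if $z$ votes on $(x,y)$ for a value other than $m_{xy}$. For $x\neq y$ and $s\ne m_{xy}$, revising $m_{xy}$ to $s$ changes $|G|_i$ by $g_s(x,y)-2$.*

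*Proof.* By symmetry we may assume $m_{xz}\ge m_{yz}$. The first claim is read off the following table.

| $(m_{xz},m_{yz})$ | vote of $z$ | $m_{xy}=1$ | $m_{xy}=0$ | $m_{xy}=-1$ |
|---|---|---|---|---|
| $(1,1)$ or $(-1,-1)$ | abstains | $CT_3$ | $CT_2$ | $CT_3$ |
| $(0,0)$ | $0$ | $IT_1$ | $CT_0$ | $IT_1$ |
| $(1,0)$ or $(0,-1)$ | $1$ | $CT_2$ | $IT_1$ | $IT_2$ |
| $(1,-1)$ | $1$ | $CT_3$ | $IT_2$ | $IT_3$ |

The revision does not affect the votes of the vertices $z\notin\{x,y\}$ on this pair. It therefore spoils $w_{m_{xy}}(x,y)-2$ triads and repairs $w_s(x,y)$ triads. ∎

In particular, all the gaps of a stable gt-graph are nonnegative. Large gaps also protect against several simultaneous revisions.

**Definition 4.** The *margin* $\operatorname{mar}(G)$ is the minimum of $g_s(x,y)$ over all $x,y\in V$, including $x=y$, and all $s\ne m_{xy}$.

**Lemma 2.** *If $\operatorname{mar}(G)\ge r+1$, then $G$ is $r$-stable. If $\operatorname{mar}(G)\ge r+2$, then $G$ is strictly $r$-stable.*

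*Proof.* Suppose that $k$ distinct pairs are revised, where $1\le k\le r$. For a triad $T$, let $\delta(T)$ be the resulting change in its indicator of inconsistency. Let $\delta'(T)$ be the sum of the changes that the $k$ revisions would cause if each were applied to $G$ alone.

If $T$ contains at most one revised pair, then $\delta(T)=\delta'(T)$. Suppose it contains $j\in\{2,3\}$ of them. If $T$ was consistent, then $\delta(T)\ge0$ and $\delta'(T)\le j$. If it was inconsistent, then $\delta(T)\ge-1$ and $\delta'(T)\le0$. In both cases $\delta(T)\ge\delta'(T)-2\binom j2$.

Two distinct pairs lie in at most one common triad. By Lemma 1, the total change is therefore at least
$$k(\operatorname{mar}(G)-2)-2\binom k2=k(\operatorname{mar}(G)-1-k).\qquad∎$$

**Definition 5.** A *blow-up* of $G$ replaces each vertex by one or more copies. A copy of $x$ and a copy of $y$ are compared according to $m_{xy}$. In particular, copies of the same vertex are tied.

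**Lemma 3.** *Let $G$ have $h$ vertices, let $n\ge h$, and put $b=\lfloor n/h\rfloor$. Then $G$ has a blow-up $G'$ with $n$ vertices such that*
$$\operatorname{mar}(G')\ge b\operatorname{mar}(G)-(n-bh),\qquad |G'|_i\ge b^3|G|_i .$$

*Proof.* Take $b$ copies of every vertex and $n-bh$ further copies. A copy of $z$ votes on copies of $x,y$ as $z$ votes on $(x,y)$. So each new vote count lies between $bw_s(x,y)$ and $bw_s(x,y)+n-bh$. Each inconsistent triad of $G$ gives at least $b^3$ inconsistent triads of $G'$. ∎

## 3. Jammed sets of preferences without ties and with few ties

The first theorem is a well-known consequence of the score formula of [8]. We prove it here for completeness.

**Theorem 1.** *No t-graph is jammed. If a t-graph has an inconsistent triad, then reversing a suitable preference lowers the number of such triads.*

*Proof.* Let $x\succ y$. In the sum $\sigma_x-\sigma_y=\sum_z(m_{xz}-m_{yz})$, the vertices $x$ and $y$ contribute $1$ each. Every other voter contributes twice its vote. Hence
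$$g_{-1}(x,y)=1+\tfrac12(\sigma_x-\sigma_y).\tag{1}$$
A triad $IT_3$ contains a preference $x\succ y$ with $\sigma_x\le\sigma_y$. By Lemma 1, reversing it lowers $|G|_i$. ∎

For even $n$, the most inconsistent t-graph has $(n^3-4n)/24$ inconsistent triads [8]. One tie per alternative is enough to stop the repair at exactly this level.

**Theorem 2.** *Let $n\equiv2\pmod4$ and $n\ge6$. On $n$ labelled vertices there are at least $2^{n^2/8-O(n\log n)}$ jammed gt-graphs with exactly $n/2$ tied pairs and exactly $(n^3-4n)/24$ inconsistent triads.*

*Proof.* Let $k=n/2$, and take a regular t-graph on $k$ vertices, that is, one with all $\sigma_x=0$. For $x\succ y$ we have $g_{-1}(x,y)=1$ by (1), and $g_0(x,y)=w_1(x,y)\ge2$. Also $\tau_x=1$. So the margin is $1$.

Double every vertex. By Lemmas 3 and 2, the result is stable. A triad containing both copies of a vertex is consistent, and a regular t-graph has $(k^3-k)/24$ inconsistent triads [8]. The doubled graph thus has $8(k^3-k)/24=(n^3-4n)/24$ of them. Finally, for odd $k$ there are $2^{k^2/2-O(k\log k)}$ labelled regular t-graphs [11]. ∎

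The case $n=6$ is the example from the introduction. For comparison, there are at most $n^n$ consistent gt-graphs.

## 4. Properties of jammed sets of preferences with ties

The number $p$ satisfies
$$7p-1=2\sqrt2,\qquad 1+p=2\sqrt2\,p.\tag{2}$$
Put $\pi_0=p$ and $\pi_1=\pi_{-1}=(1-p)/2=0.2265\ldots$, and define the weighted sum of gaps
$$\Delta(G)=\sum_{x,y\in V}\ \sum_{s}\pi_s\,g_s(x,y).$$
All the results of this section follow from one identity.

**Lemma 4.** *Every gt-graph with $n$ vertices satisfies*
$$6|G|_i+\Delta(G)+\frac1{\sqrt2}\sum_{z\in V}\Big((\tau_z-pn)^2+p\,\sigma_z^2\Big)=\gamma n^3.\tag{3}$$

*Proof.* If $x,y,z$ are not all distinct, then $z$ does not vote against $m_{xy}$. Lemma 1 therefore gives
$$6|G|_i=\sum_{x,y\in V}\ \sum_{s\ne m_{xy}}w_s(x,y).\tag{4}$$
Since $\sum_s\pi_s=1$, it follows that
$$6|G|_i+\Delta(G)=\sum_{x,y\in V}\sum_s(1-\pi_s)\,w_s(x,y).$$

We evaluate the right side voter by voter. Fix $z$, and write $\tau=\tau_z$ and $\sigma=\sigma_z$. Suppose that $z$ beats $a$ vertices and loses to $b$, so that $a+b=n-\tau$ and $a-b=\sigma$. Then $z$ votes for $0$ on $\tau^2$ ordered pairs. It votes for $1$ on
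$$ab+\tau(a+b)=\tfrac14\big(n^2+2n\tau-3\tau^2-\sigma^2\big)$$
ordered pairs, and for $-1$ on equally many. By (2), its contribution is
$$
\begin{aligned}
(1-p)\tau^2+\frac{1+p}4\big(n^2+2n\tau-3\tau^2-\sigma^2\big)
&=\frac1{\sqrt2}\big(pn^2+2pn\tau-\tau^2-p\sigma^2\big)\\
&=2p^2n^2-\frac1{\sqrt2}\big((\tau-pn)^2+p\sigma^2\big).
\end{aligned}
$$
Summing over $z$ gives (3). ∎

**Theorem 3.** *Every stable gt-graph with $n$ vertices has at most $\gamma n^3/6$ inconsistent triads.*

*Proof.* All the gaps are nonnegative, so $\Delta(G)\ge0$ in (3). ∎

Near equality, (3) forces the three possible results to receive almost equally many votes on almost every pair. We now show that this forces quasirandomness in the sense of Chung, Graham and Wilson [4].

**Theorem 4.** *Let $\varepsilon>0$, and let $G$ be a stable gt-graph with $n$ vertices and $6|G|_i\ge(\gamma-\varepsilon)n^3$. Then for all $X,Y\subseteq V$ and $s\in\{-1,0,1\}$,*
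$$\Big|\,|\{(x,y)\in X\times Y:m_{xy}=s\}|-\pi_s|X||Y|\,\Big|\le3\varepsilon^{1/4}n^2 .$$

*Proof.* Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^T$. Let $W$ and $R$ be the indicator matrices of the conditions $m_{xy}=0$ and $m_{xy}\ge0$. Put $U=W-pJ$. By (3),
$$\Delta(G)\le\varepsilon n^3,\qquad \|U\mathbf 1\|^2=\sum_z(\tau_z-pn)^2\le\sqrt2\,\varepsilon n^3.\tag{5}$$

By Definition 3, the entries of $W^2$ are $w_0$ and the entries of $R^2$ are $w_0+w_1$. Thus $E=R^2-2W^2$ has entries $w_1-w_0=g_0-g_1$. Each has absolute value at most $n$, and these absolute values sum to at most $\Delta(G)/\pi_1\le5\varepsilon n^3$. Hence the operator norm satisfies
$$\|E\|\le\Big(\sum_{x,y}E_{xy}^2\Big)^{1/2}\le\sqrt{5\varepsilon}\,n^2.\tag{6}$$

By (2), $R=\frac12(J+W+M)=\sqrt2\,pJ+\frac12(U+M)$. When we expand $E$, the terms in $J^2$ cancel. The matrices $JM+MJ$ and $UM+MU$ are skew-symmetric, $M^2=-M^TM$, and $p/\sqrt2-2p=-1/\sqrt2$. The symmetric part of $E$ is therefore
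$$-\frac1{\sqrt2}(JU+UJ)-\frac14\big(7U^2+M^TM\big).$$
For every real unit vector $\xi$, the bounds (5) and (6) now give
$$\frac14\big(7\|U\xi\|^2+\|M\xi\|^2\big)\le\|E\|+\sqrt{2n}\,\|U\mathbf 1\|\le\big(\sqrt5+2^{3/4}\big)\sqrt\varepsilon\,n^2\le4\sqrt\varepsilon\,n^2 .$$
So $\|U\|\le2\varepsilon^{1/4}n$ and $\|M\|\le4\varepsilon^{1/4}n$.

The indicator matrix of $m_{xy}=s$ differs from $\pi_sJ$ by $U$ if $s=0$, and by $\frac12(sM-U)$ if $s=\pm1$. Each of these has norm at most $3\varepsilon^{1/4}n$. Multiplying by the indicator vectors of $X$ and $Y$ completes the proof. ∎

Stability under several revisions forces $\Delta(G)$ to be large, which improves Theorem 3.

**Theorem 5.** *If $1\le r\le n-1$ and $G$ is an $r$-stable gt-graph with $n$ vertices, then*
$$\frac{6|G|_i}{n^3}\le\gamma-\frac{r-1}{8n}.$$

*Proof.* Fix $x$, and let $I_x$ be the number of inconsistent triads containing it. For $Y\subseteq V\setminus\{x\}$, let $f(Y)$ be the change in $|G|_i$ caused by setting $x\succ y$ for all $y\in Y$. The state of a triad $\{x,y,z\}$ depends only on whether $y$ and $z$ belong to $Y$. Hence there are numbers $b_{yz}$ such that
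$$f(Y)=\sum_{y\in Y}f(\{y\})+\sum_{\{y,z\}\subseteq Y}b_{yz}.$$

Put $F_x=\sum_{y\ne x}f(\{y\})$. A vertex that beats all the others lies in no inconsistent triad. So $f(V\setminus\{x\})=-I_x$, and the numbers $b_{yz}$ sum to $-I_x-F_x$. The mean of $f$ over the sets of size $r$ is nonnegative, that is,
$$\frac r{n-1}F_x-\frac{r(r-1)}{(n-1)(n-2)}(I_x+F_x)\ge0 .$$
This simplifies to $(n-1-r)F_x\ge(r-1)I_x$.

By Lemma 1, $F_x\le\sum_yg_1(x,y)$. The gaps are nonnegative and $g_{-1}(y,x)=g_1(x,y)$, so $\Delta(G)\ge2\pi_1\sum_xF_x$. Moreover $\sum_xI_x=3|G|_i$. Put $D=\gamma n^3-6|G|_i$. By (3) we have $D\ge\Delta(G)\ge0$, and thus
$$(n-1-r)D\ge\pi_1(r-1)\cdot6|G|_i=\pi_1(r-1)(\gamma n^3-D).$$
Since $n-1-r+\pi_1(r-1)\le n$, we obtain $D\ge\pi_1\gamma(r-1)n^2$. Finally, $\pi_1\gamma=0.135\ldots>1/8$. ∎

## 5. The most inconsistent jammed sets of preferences with ties

By Theorem 4, an example approaching $\gamma$ must look random, with the three results receiving almost equal numbers of votes. Yet the actual result must win the vote on every pair. We meet both demands by taking a product of a Paley tournament with two Latin square graphs, and adding a small block of vertices tied with everything.

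Let $q\equiv3\pmod4$ be a large prime. The *Paley tournament* has the matrix $A$ indexed by $\mathbb F_q$, in which $A_{aa'}$ is the Legendre symbol of $a-a'$. We use its standard properties: every vertex beats $(q-1)/2$ others, and any two distinct vertices jointly beat exactly $(q-3)/4$ others.

Let $\ell$ be an integer with $0.6q\le\ell\le q$, and fix $\ell$ directions in the plane $\mathbb F_q^2$. The *Latin square graph* (see [2]) joins two distinct points if the line through them has one of these directions. Let $L$ be its adjacency matrix. The degree is $\ell(q-1)$. Lines with different directions meet exactly once. So two adjacent points have $\lambda$ common neighbours, and two distinct non-adjacent points have $\mu$, where
$$\lambda=q-2+(\ell-1)(\ell-2),\qquad\mu=\ell(\ell-1).$$
We have $\mu-\lambda=2\ell-q>0$ and $\ell(q-1)\ge\mu$.

The Kronecker product $N=L\otimes L$ is the adjacency matrix of a graph on $\mathbb F_q^2\times\mathbb F_q^2$ of degree $\ell^2(q-1)^2$. Since $N^2=L^2\otimes L^2$,
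$$(N^2)_{uv}=\lambda^2\ \text{ if }N_{uv}=1,\qquad (N^2)_{uv}\ge\lambda\mu\ \text{ if }N_{uv}=0.\tag{7}$$
The second case includes $u=v$. This small difference will decide the vote between a tie and a strict preference.

Define the integers
$$e=\frac{\ell^2(q-1)^3}2,\qquad\beta=\frac{7q-17}4,\qquad j=\Big\lfloor\frac{\mu-\lambda}2\Big\rfloor,\qquad h=6e-\beta\lambda(\lambda+j).\tag{8}$$

**Lemma 5.** *For all sufficiently large $q$, the integer $\ell$ can be chosen so that $\ell^2/q^2=1-p+O(1/q)$ and $q^5\le h\le q^5+O(q^4)$.*

*Proof.* Put $\rho=\ell^2/q^2$. Uniformly for $0.6q\le\ell\le q$, we have $6e=3\rho q^5+O(q^4)$, $\lambda=\rho q^2+O(q)$ and $j=O(q)$. So there is an absolute positive integer $K$ such that
$$\big|h-q^5-\varphi(\rho)q^5\big|\le Kq^4,\qquad\text{where }\varphi(\rho)=3\rho-\tfrac74\rho^2-1 .$$
By (2), $\varphi(1-p)=(1+2p-7p^2)/4=0$ and $\varphi'(1-p)=\sqrt2$.

Take $\ell=\lceil q\sqrt{1-p}\,\rceil+K$. This is admissible for large $q$, because $\sqrt{1-p}=0.673\ldots$. Then $K/q\le\rho-(1-p)=O(1/q)$. Hence $K/q\le\varphi(\rho)=O(1/q)$ for large $q$, and the claim follows. ∎

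**Definition 6.** With this choice of $\ell$, the gt-graph $G_q$ has $h$ vertices. Of these, $q^5$ form the *core* $\mathbb F_q\times(\mathbb F_q^2\times\mathbb F_q^2)$, on which
$$m_{(a,u),(a',v)}=A_{aa'}N_{uv}.$$
Each of the remaining $h-q^5$ vertices is tied with every vertex.

Each vertex outside the core adds one vote for a tie to every pair. Their number in (8) is chosen so that, on core pairs with $a\neq a'$, a tie loses the vote in the first case of (7) and wins it in the second.

**Lemma 6.** *There is an absolute constant $c>0$ such that, for every sufficiently large prime $q\equiv3\pmod4$,*
$$\operatorname{mar}(G_q)\ge cq^4,\qquad 6|G_q|_i\ge\big(\gamma-O(1/q)\big)h^3 .$$

The proof is a count of votes, given in Appendix A. We can now prove the main theorem.

**Theorem 6.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $1\le r\le n-1$,*
$$\gamma-C\Big(\frac rn+n^{-1/6}\Big)\ \le\ \frac{6\,\mathcal S(n,r)}{n^3}\ \le\ \gamma-\frac{r-1}{8n}.\tag{9}$$
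*Whenever the lower bound is positive, it is achieved or exceeded by a strictly $r$-stable gt-graph. Consequently, for $1\le r=r(n)\le n-1$,*
$$\lim_{n\to\infty}\frac{\mathcal S(n,r)}{\binom n3}=\frac{18+8\sqrt2}{49}\quad\text{if and only if}\quad r=o(n).$$

*Proof.* The upper bound is Theorem 5.

For the lower bound, fix $\theta>0$ so small that $16(2\theta)^6\le c$ and $48\theta\le c$. Put $Q=\theta\min\{n^{1/6},n/r\}$. If $Q$ is below any fixed absolute constant, the lower bound is negative once $C$ is large enough. We may therefore assume that $Q$ is large.

By the prime number theorem for arithmetic progressions, there is a prime $q\equiv3\pmod4$ with $Q\le q\le2Q$. Lemmas 5 and 6 apply to it, and
$$h\le2q^5,\qquad 16q^6\le cn,\qquad h/n=O(1/q).$$
Let $G$ be the $n$-vertex blow-up of $G_q$ given by Lemma 3. Here $b=\lfloor n/h\rfloor\ge n/(4q^5)$, so
$$\operatorname{mar}(G)\ge\frac{cn}{4q}-2q^5\ge\frac{cn}{8q}\ge\frac{cr}{16\theta}\ge3r\ge r+2 .$$
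By Lemma 2, $G$ is strictly $r$-stable. Since $bh\ge n-h$, we also have
$$6|G|_i\ge\big(\gamma-O(1/q)\big)(bh)^3\ge\big(\gamma-O(1/q)\big)n^3.$$
As $1/q=O(r/n+n^{-1/6})$, this proves (9). The last claim follows from (9) and $\binom n3\sim n^3/6$. ∎

## 6. Inconsistency indices of jammed sets

Kułakowski [9] defined the absolute inconsistency index $\eta$ and the generalized consistency index $\zeta_g$ by
$$\eta(G)=\frac{|G|_i}{\binom n3},\qquad\zeta_g(G)=1-\frac{|G|_i}{\mathcal Y(n)}.$$
Here $\mathcal Y(n)$ is the largest number of inconsistent triads in a gt-graph with $n$ vertices. He proved that $\mathcal Y(n)/\binom n3\to13/16$. Theorem 6 determines all the limiting values at which the repair can stop.

**Corollary 1.** *Along sequences of jammed gt-graphs whose numbers of vertices tend to infinity, the possible limits of $\eta$ form exactly the interval $[0,\gamma]$. The possible limits of $\zeta_g$ form exactly the interval*
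$$\Big[\frac{349-128\sqrt2}{637},\,1\Big]=[0.2637\ldots,\,1].$$

*Proof.* By Theorem 3, no limit of $\eta$ exceeds $\gamma$.

Take a jammed gt-graph on $k$ vertices, and add $n-k$ vertices ranked linearly below all the old ones. This creates no inconsistent triad. No revision lowers the number of inconsistent triads among the old vertices, so the new graph is jammed.

For a limit $\alpha\in(0,\gamma]$, start from an extremal graph with $k=\lfloor(\alpha/\gamma)^{1/3}n\rfloor$ vertices and apply Theorem 6 with $r=1$. For $\alpha=0$, start from the six-vertex example. The second claim follows from $1-16\gamma/13=(349-128\sqrt2)/637$. ∎

Thus the judgments of an expert can be locally optimal and still contain more than $73\%$ of the largest possible number of inconsistent triads.

## 7. Discussion and remarks

One might hope to remove jamming by giving the triads $IT_1,IT_2,IT_3$ different positive weights $\alpha_1,\alpha_2,\alpha_3$. This does not work. Blow up a single triad $IT_1$, with three copies of each vertex. A pair of copies of the same vertex lies in no inconsistent triad, so revising it gains nothing. Any other pair lies in three inconsistent triads, of total weight $3\alpha_1$. Revising it spoils the four triads that it forms with the other copies of its endpoints. If the revision creates or breaks a tie, these four triads have weight $4\alpha_1$. If it reverses a preference, they have weight $4\alpha_2$ and the three old triads remain of type $IT_1$. In both cases the weighted count increases.

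A natural remaining problem is to find the least $r$ for which $\mathcal S(n,r)=0$. It is at most $n-1$, because a vertex of an inconsistent triad can be made to beat all the others. If $3$ divides $n$, it is at least $n/3$. Indeed, by (1) and Lemma 3, the balanced blow-up of $IT_3$ has margin at least $n/3$, and Lemma 2 applies. We do not know the exact value.

We do not claim that the error term $n^{-1/6}$ in (9) is optimal. Our results also concern the worst case. They do not say how often a repair started from typical judgments becomes jammed.

## 8. Summary

Without ties, every local minimum of the number of inconsistent triads is a consistent ranking. With ties, the largest share of inconsistent triads in a local minimum tends to $(18+8\sqrt2)/49$. Local minima approaching this value are quasirandom with tie density $(1+2\sqrt2)/7$. Lowering the limit requires revising a number of judgments proportional to $n$ at once.

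## Literature

1. T. Antal, P. L. Krapivsky, S. Redner. Dynamics of social balance on networks. *Physical Review E* 72 (2005), 036121.
2. R. C. Bose. Strongly regular graphs, partial geometries and partially balanced designs. *Pacific Journal of Mathematics* 13 (1963), 389–419.
3. K. Chatterjee, J. Svoboda, Đ. Žikelić, A. Pavlogiannis, J. Tkadlec. Social balance on networks: local minima and best edge dynamics. arXiv:2210.02394 (2022).
4. F. R. K. Chung, R. L. Graham, R. M. Wilson. Quasi-random graphs. *Combinatorica* 9 (1989), 345–362.
5. W. Holsztyński, W. W. Koczkodaj. Convergence of inconsistency algorithms for the pairwise comparisons. *Information Processing Letters* 59 (1996), 197–202.
6. Y. Iida. Ordinality consistency test about items and notation of a pairwise comparison matrix in AHP. *Proceedings of the International Symposium on the Analytic Hierarchy Process*, 2009.
7. R. E. Jensen, T. E. Hicks. Ordinal data AHP analysis: a proposed coefficient of consistency and a nonparametric test. *Mathematical and Computer Modelling* 17 (1993), 135–150.
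8. M. G. Kendall, B. Babington Smith. On the method of paired comparisons. *Biometrika* 31 (1940), 324–345.
9. K. Kułakowski. Inconsistency in the ordinal pairwise comparisons method with and without ties. arXiv:1702.01126 (2017).
10. S. A. Marvel, S. H. Strogatz, J. M. Kleinberg. Energy landscape of social balance. *Physical Review Letters* 103 (2009), 198701. arXiv:0906.2893.
11. B. D. McKay. The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs. *Combinatorica* 10 (1990), 367–377.
12. S. Siraj, L. Mikhailov, J. Keane. A heuristic method to rectify intransitive judgments in pairwise comparison matrices. *European Journal of Operational Research* 216 (2012), 420–428.

## Appendix A. Proof of Lemma 6

**Thesis.** For large $q$, $\operatorname{mar}(G_q)\ge cq^4$ and $6|G_q|_i\ge(\gamma-O(1/q))h^3$.

**Proof. Part 1: the margin.** By the choice of $\ell$, the numbers $\beta$ and $j$ have order $q$, and $\lambda$ has order $q^2$. So both $\lambda^2$ and $\beta\lambda j$ have order $q^4$.

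The row of each core vertex has $e$ entries equal to $1$ and $e$ entries equal to $-1$. Take core vertices $x=(a,u)$ and $y=(a',v)$, and put $\kappa=(N^2)_{uv}$. Let $\nu_{+-}$ be the number of vertices $z$ with $(m_{xz},m_{yz})=(1,-1)$, and define $\nu_{++},\nu_{-+},\nu_{--}$ in the same way. Each of these numbers is $\kappa$ times the corresponding number for $a,a'$ in the Paley tournament. By Definition 3, the votes on $(x,y)$ are
$$
\begin{aligned}
w_1&=2e-\nu_{++}-\nu_{--}-\nu_{+-},\\
w_{-1}&=2e-\nu_{++}-\nu_{--}-\nu_{-+},\\
w_0&=h-4e+\nu_{++}+\nu_{--}+\nu_{+-}+\nu_{-+}.
\end{aligned}\tag{A.1}
$$

*Case 1: $a\ne a'$.* By symmetry assume $A_{aa'}=1$. The properties of the Paley tournament give
$$\nu_{++}=\nu_{+-}=\nu_{--}=\frac{q-3}4\,\kappa,\qquad\nu_{-+}=\frac{q+1}4\,\kappa .$$
By (A.1) and (8),
$$w_1-w_{-1}=\kappa,\qquad w_0-w_1=h-6e+\beta\kappa=\beta(\kappa-\lambda^2-\lambda j).\tag{A.2}$$

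If $N_{uv}=1$, then $x\succ y$ and $\kappa=\lambda^2$. The two gaps are $g_{-1}=\lambda^2$ and $g_0=\beta\lambda j$.

If $N_{uv}=0$, then $x\sim y$ and $\kappa\ge\lambda\mu\ge\lambda^2+2\lambda j$. Hence $g_{-1}\ge g_1\ge\beta\lambda j$.

*Case 2: $a=a'$, including $x=y$.* Now $x\sim y$. We have $\nu_{++}=\nu_{--}=(q-1)\kappa/2$ and $\nu_{+-}=\nu_{-+}=0$. Since $\kappa\ge\lambda^2$ and $2(q-1)=\beta+(q+9)/4$,
$$g_{\pm1}=h-6e+2(q-1)\kappa\ge\frac{q+9}4\,\lambda^2-\beta\lambda j .$$
The right side is positive and has order $q^5$.

*Case 3: at least one vertex is outside the core.* The pair is tied. If both vertices are outside the core, then $g_{\pm1}=h$. If exactly one is, then $w_0=h-2e$ and $w_{\pm1}=e$. By Lemma 5,
$$g_{\pm1}=h-3e=\Big(1-\tfrac32(1-p)\Big)q^5+O(q^4),$$
and the leading coefficient is $0.32\ldots$.

In every case the gaps are at least $cq^4$, for an absolute $c>0$.

**Part 2: the number of inconsistent triads.** Consider the ordered core pairs $x=(a,(u_1,u_2))$, $y=(a',(v_1,v_2))$ with $a\ne a'$, $u_1\ne v_1$ and $u_2\ne v_2$. There are $(1-O(1/q))h^2$ such pairs. For each of them $\kappa\in\{\lambda^2,\lambda\mu,\mu^2\}$, and all three values equal $(1-p)^2q^4+O(q^3)$. By (A.1) and Lemma 5,
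$$w_0=h-4e+(q-2)\kappa=\big(1-2(1-p)+(1-p)^2\big)q^5+O(q^4)=p^2h+O(q^4).$$
By (A.2), both $w_1$ and $w_{-1}$ differ from $w_0$ by $O(q^4)$. So each such pair contributes $2p^2h+O(q^4)=(\gamma+O(1/q))h$ to the sum (4). All other pairs contribute nonnegative amounts, and therefore $6|G_q|_i\ge(\gamma-O(1/q))h^3$. ∎
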